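\documentclass[11pt]{article}
\usepackage[a4paper,total={6.1in,10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sgn}{sign}

\title{One Interpolation Suffices:\\
A Short Proof of the Pruning Certificate\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A robustness certificate limits the return that a reinforcement learning (RL)
policy can lose when its observations are attacked. Pedley, Etheridge, Roberts
and Quinzan stated such a certificate for Gaussian and categorical network
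policies, and showed that pruning never increases it. We give a one-page,
self-contained proof. It interpolates between the clean and attacked network
outputs and bounds a sum of centered scores, so that no value-difference theorem
is needed. The dependence on the discount factor improves from $(1-\gamma)^{-2}$
to $(1-\gamma)^{-3/2}$. The original statement needs a correction, since its
constants are false for small $\gamma$ and for $\ell_\infty$ attacks in high
dimension. Our version holds under all of the original hypotheses. For Gaussian
policies in state dimension at least two its constant is optimal, so it gives the
original inequality whenever that inequality is valid. For categorical policies
under $\ell_2$ attacks it gives the original inequality for every $\gamma\ge2/3$.
\end{abstract}

\section{Introduction}

An RL agent acts on what it observes, and small changes to its observations can
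sharply reduce its return \citep{huang}. The state-adversarial Markov decision
process (SA-MDP) of \citet{zhang} models this threat. Since networks are often
pruned before they are deployed, one would like guarantees in this model that
survive the removal of weights.

\citet[Theorem~3.1]{pedley} provide one. They bound the loss under attack by a
multiple of a product of weight norms, none of which can grow when an entry is
set to zero. To get from the network to the return, their proof uses three
results: a total variation bound for Gaussians, another for softmax
distributions, and a theorem of \citet{zhang} that converts total variation into
a difference of values. The last rests in turn on the policy performance bounds
of \citet{achiam}.

In this work, we show that \textbf{the value-difference theorem can be dropped
altogether}. The natural way to compare two action distributions is to join
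their means or logits by a segment and differentiate the density. The same
calculation applies to the density of a whole trajectory, with one score replaced
by a sum of $t+1$ scores, and it then bounds the change in the expected reward at
time $t$ directly. The scores are centered, so their sum has size $\sqrt{t+1}$.
Summing over $t$ finishes the proof.

\noindent\textbf{Our contributions.}
\begin{itemize}
\item \textit{A direct proof:} We prove the pruning certificate for both policy
classes, both attack norms and every discount factor, using only calculus and
elementary probability (Theorem~\ref{thm:main}; the entire proof is
Appendix~\ref{app:main}).
\item \textit{The original constants:} We deduce the inequality exactly as
\citet{pedley} state it whenever $\gamma$ is large enough, which includes the
setting of their experiments (Corollary~\ref{cor:orig}).
\item \textit{Tightness:} One example shows that the Gaussian constant is optimal
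and that the original inequality cannot hold without restriction
(Proposition~\ref{prop:tight}).
\end{itemize}

\section{Related work}

\subsection{Robustness certificates in RL}

\textbf{Stepwise bounds.} The result quoted by \citet{pedley} is Theorem~5 of
\citet{zhang}, which bounds the loss under attack by
$\alpha=2[1+\gamma/(1-\gamma)^2]R_{\max}$ times the largest one-step total
variation distance. \citet[Section~3.1]{andam} point out that this constant is
incorrect and replace it by $2R_{\max}/(1-\gamma)^2$. The shortest derivation we
know of the corrected bound is the Bellman recursion of the simulation lemma
\citep{kearns,lobel}. That route still needs both one-step total variation
bounds. Moreover, its constant exceeds $\alpha$, so it does not yield the
inequality stated by \citet{pedley} for any $\gamma\in(0,1)$.

\textbf{Trajectory bounds.} Comparing the laws of whole trajectories is a familiar
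idea. It is often done with the chain rule for relative entropy and Pinsker's
inequality, as in \citet[Lemma~9]{tiapkin}; here this would lose a factor
$\sqrt{\pi/2}$ for Gaussian policies. \citet{kumar} certify total reward under
Gaussian observation noise by an adaptive Neyman--Pearson lemma. Applied to
action noise, their result implies the Gaussian case of our
estimate~\eqref{eq:step}, as does composition for Gaussian differential privacy
\citep{dong}. We need only a first absolute moment, for which the standard device
of adding independent noise is enough.

\textbf{Score functions.} The identity we use is the likelihood-ratio formula
behind policy gradient methods \citep{williams,baxter}. The closest precedent for
our argument is \citet{yuan}, who use the orthogonality of scores to show that the
return is Lipschitz in the policy parameters, with a constant of order
$(1-\gamma)^{-3/2}$. We borrow this idea and take the strength of the attack as
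the parameter. Our contribution is the resulting proof of the pruning
certificate, together with its constants and their limits.

\subsection{Pruning}

Removing individual weights is a long-established way to compress a network
\citep{lecun,han}, and products of layer norms were used to bound adversarial
sensitivity by \citet{szegedy}. The choice of norms that makes the certificate
monotone under pruning is that of \citet{pedley}. We keep this step of their
argument and include its short proof.

\section{Robustness Bounds in SA-MDPs}

\subsection{Setting}

Consider an MDP with states $\mathcal S\subseteq\R^n$, an arbitrary transition
kernel, rewards $|R(s,a,s')|\le R_{\max}$ and discount $\gamma\in(0,1)$. Fix
$\varepsilon>0$ and $p\in\{2,\infty\}$. An adversary is a measurable map
$\nu:\mathcal S\to\mathcal S$ with $\|\nu(s)-s\|_p\le\varepsilon$. Thus
$\|\nu(s)-s\|_2\le\rho$, where
\[
\rho:=\varepsilon\quad(p=2),\qquad \rho:=\sqrt n\,\varepsilon\quad(p=\infty).
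\]
The attacked policy $\pi\circ\nu$ draws its action from $\pi(\cdot|\nu(s))$;
transitions and rewards use the true state. Write $r_t=R(s_t,a_t,s_{t+1})$ and
$V^\pi(s)=\E^\pi[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$. The robustness gap of a
policy $\pi_\theta$ is
\[
\Gap(\theta):=\sup_{s,\nu}\big\{V^{\pi_\theta}(s)-V^{\pi_\theta\circ\nu}(s)\big\}.
\]
When an optimal adversary exists, this is the largest loss it causes at any state.

\textbf{Networks and pruning.} Let $g_\theta$ be a feedforward network with weight
matrices $W_1,\dots,W_L$, arbitrary biases and $L_{\sigma_\ell}$-Lipschitz
activations. Let $\|W\|_1$ and $\|W\|_\infty$ be the largest absolute column and
row sums of $W$, and put
\[
N(W):=\min\Big\{\|W\|_F,\sqrt{\|W\|_1\|W\|_\infty}\Big\},\qquad
\tilde L_\theta:=\prod_{\ell=1}^{L-1}L_{\sigma_\ell}\prod_{\ell=1}^{L}N(W_\ell).
\]
Elementwise pruning replaces any set of weights by zeros.

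\textbf{Policy classes and constants.} The policy $\pi_\theta(\cdot|s)$ is either
Gaussian, $\mathcal N(g_\theta(s),\Sigma)$ with fixed $\Sigma\succ0$, or
categorical, $\mathrm{softmax}(g_\theta(s))$. Define
\[
H_\gamma:=\sum_{t\ge0}\gamma^t\sqrt{t+1},\qquad
\alpha_*:=2R_{\max}H_\gamma,\qquad
c_*:=\begin{cases}
(2\pi\lambda_{\min}(\Sigma))^{-1/2}&\text{Gaussian},\\
\sqrt2/4&\text{categorical}.
\end{cases}
\]
By Cauchy--Schwarz,
$H_\gamma\le(\sum_t\gamma^t)^{1/2}(\sum_t(t+1)\gamma^t)^{1/2}=(1-\gamma)^{-3/2}$.

\subsection{The pruning certificate}

\begin{theorem}[Certified robustness under pruning]\label{thm:main}
Let $\pi_\theta$ be Gaussian or categorical, and let $\theta'$ be any elementwise
pruning of $\theta$. For every $\gamma\in(0,1)$ and $p\in\{2,\infty\}$,
\[
\Gap(\theta)\le\alpha_*c_*\tilde L_\theta\,\rho,\qquad
\Gap(\theta')\le\alpha_*c_*\tilde L_{\theta'}\,\rho
\le\alpha_*c_*\tilde L_\theta\,\rho .
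\]
\end{theorem}

Intuitively, an attack can change an expected reward only as far as it changes the
law of the trajectory leading to it. The policy's own randomness makes this
change grow like the square root of the number of steps.

\noindent\textbf{Comparison with the original statement.}
Under the same hypotheses, \citet[Theorem~3.1]{pedley} state that
\begin{equation}\label{eq:P}
\Gap(\theta)\le\alpha c\tilde L_\theta\,\varepsilon,\qquad
\Gap(\theta')\le\alpha c\tilde L_{\theta'}\,\varepsilon
\le\alpha c\tilde L_\theta\,\varepsilon. \tag{P}
\end{equation}
Here $\alpha=2R_{\max}A_\gamma$ with $A_\gamma:=1+\gamma/(1-\gamma)^2$, and $c$
equals $c_*$ for Gaussian policies and $1/4$ for categorical ones. Put
$\kappa:=c_*\rho/(c\varepsilon)$. For $p=2$ this is $1$ (Gaussian) or $\sqrt2$
(categorical), and for $p=\infty$ it is $\sqrt n$ times larger.

\begin{corollary}[Original constants]\label{cor:orig}
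Statement~\eqref{eq:P} holds whenever $\kappa H_\gamma\le A_\gamma$. This is the
case if
\begin{itemize}
\item[(i)] $\kappa\sqrt{1-\gamma}\le1-\gamma+\gamma^2$; or
\item[(ii)] $p=2$, and either the policy is Gaussian and $\gamma\ge0.37$, or it is
categorical and $\gamma\ge2/3$.
\end{itemize}
\end{corollary}

\noindent\textbf{Interpretation.}
The stepwise argument, once its constants are repaired, gives the certificate
$2R_{\max}(1-\gamma)^{-2}c_*\tilde L_\theta\rho$. Ours is at most
$\sqrt{1-\gamma}$ times this in every case, so the shorter proof costs nothing.
The experiments of \citet{pedley} use Gaussian policies, $\ell_\infty$ attacks and
$\gamma=0.99$. For these, condition~(i) reads $n\le98$, which covers the standard
observation dimensions of their three tasks.

\section{Examples and Tightness}

Some restriction in Corollary~\ref{cor:orig} is unavoidable. The example below
shows this; it plays no part in the proof of Theorem~\ref{thm:main}.

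\noindent\textbf{Task and policies.}
Let $\mathcal S=\R^n$ with $n\ge2$, let $w=(1,\dots,1)/\sqrt n$, and let $v$ be a
unit vector orthogonal to $w$. A scalar action $a$ moves $s$ to $s'=s+av$ and
earns $\sgn\langle v,s'\rangle$, where $\sgn0=0$. Thus $R_{\max}=1$. The Gaussian
policy is $\mathcal N(\langle w,s\rangle,1)$. The categorical policy has actions
$\pm1$ with logits $\pm\langle w,s\rangle$. Each network is a single rank-one
layer, with $\tilde L_\theta=1$ and $\tilde L_\theta=\sqrt2$ respectively.

\begin{proposition}[Limits on the constants]\label{prop:tight}
In this task, for either $p$,
\[
\liminf_{\varepsilon\downarrow0}
\frac{\Gap(\theta)}{2R_{\max}c_*\tilde L_\theta\,\rho}\;\ge\;
\begin{cases}
H_\gamma&\text{Gaussian},\\[2pt]
G_\gamma:=(1-\gamma)^{-1}(1-\gamma^2)^{-1/2}&\text{categorical}.
\end{cases}
\]
Hence, for small $\varepsilon$, statement~\eqref{eq:P} fails for the Gaussian
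policy if $\kappa H_\gamma>A_\gamma$, and for the categorical policy if
$\kappa G_\gamma>A_\gamma$. When $p=2$, these conditions hold for $\gamma\le0.36$
and $\gamma\le0.55$ respectively. When $p=\infty$, both hold for any fixed
$\gamma$ once $n$ is large.
\end{proposition}

So for Gaussian policies and $n\ge2$ the constant in Theorem~\ref{thm:main} is
optimal, and \eqref{eq:P} is valid for a given $(\gamma,p,n)$ if and only if
$\kappa H_\gamma\le A_\gamma$. For categorical policies, $G_\gamma/H_\gamma\to1$
as $\gamma\to0$, so no smaller absolute constant can replace $\sqrt2/4$ in the
theorem.

\section{Conclusion and Future Work}

The pruning certificate follows from one interpolation of the trajectory density
and a moment bound on its score. This removes the value-difference theorem from
the proof, improves the dependence on the horizon, and determines the best
constant for Gaussian policies.

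\noindent\textbf{Limitations and Future Work.}
We do not prove \eqref{eq:P} for all parameters, because it is false. For
categorical policies we have not found the best constant at each $\gamma$, and we
leave \eqref{eq:P} undecided when $\kappa G_\gamma\le A_\gamma<\kappa H_\gamma$.
For $p=2$ this range lies inside $0.55<\gamma<2/3$. Our lower bounds also assume
$n\ge2$. As in the original theorem, monotonicity is asserted for the certificate
and not for the gap itself. We have not revisited the visitation-weighted and
three-term regret bounds of \citet{pedley}.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendices}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Network and pruning.}
For a matrix $W$ and a vector $x$, Cauchy--Schwarz gives both
$(Wx)_i^2\le\|x\|_2^2\sum_jW_{ij}^2$ and
$(Wx)_i^2\le\|W\|_\infty\sum_j|W_{ij}|x_j^2$.
Summing over $i$ yields $\|Wx\|_2\le N(W)\|x\|_2$, so $g_\theta$ is
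$\tilde L_\theta$-Lipschitz. Since $N(W)$ is nondecreasing in each $|W_{ij}|$, we
have $\tilde L_{\theta'}\le\tilde L_\theta$. It remains to bound $\Gap(\theta)$ for
arbitrary $\theta$.

\textbf{Interpolation.}
Fix a start state $s_0$, an adversary $\nu$ and a time $t$. Put
$\delta(s):=g_\theta(\nu(s))-g_\theta(s)$, so that
$\|\delta(s)\|_2\le\eta:=\tilde L_\theta\rho$. For $u\in[0,1]$, let $\pi_u$ be the
policy with mean or logits $g_\theta(s)+u\delta(s)$, and let $\E_u$ denote
expectation under it. Thus $u=0$ is the clean policy and $u=1$ the attacked one.
The transition kernel does not depend on $u$, so the law of
$(s_0,a_0,\dots,s_{t+1})$ under $\pi_u$ has density
$\Lambda_u=\prod_{k=0}^t\pi_u(a_k|s_k)/\pi_0(a_k|s_k)$ relative to its law under
$\pi_0$. We have
\[
\partial_u\Lambda_u=\Lambda_uM_u,\qquad
M_u:=\sum_{k=0}^t\xi_k,\qquad \xi_k:=\partial_u\log\pi_u(a_k|s_k).
\]
The fundamental theorem of calculus and Tonelli's theorem give
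\begin{equation}\label{eq:interp}
|\E_1r_t-\E_0r_t|\le R_{\max}\,\E_0|\Lambda_1-\Lambda_0|
\le R_{\max}\int_0^1\E_u|M_u|\,\mathrm du .
\end{equation}
We claim that $\E_u|M_u|\le2c_*\eta\sqrt{t+1}$. Work under $\pi_u$, and write
$h_k=(s_0,a_0,\dots,s_k)$.

\textbf{Categorical policies.}
Here $\xi_k=\delta_{a_k}(s_k)-\sum_a\pi_u(a|s_k)\delta_a(s_k)$ has mean zero given
$h_k$, so the $\xi_k$ are orthogonal. Any two coordinates of $\delta(s_k)$ differ
by at most $\sqrt2\,\eta$, so all lie within $\eta/\sqrt2$ of one point. The
conditional variance of $\xi_k$ is therefore at most $\eta^2/2$, and
\[
\E_u|M_u|\le(\E_uM_u^2)^{1/2}\le\eta\sqrt{(t+1)/2}=2c_*\eta\sqrt{t+1}.
\]

\textbf{Gaussian policies.}
Here $\xi_k=\delta(s_k)^\top\Sigma^{-1}\big(a_k-g_\theta(s_k)-u\delta(s_k)\big)$.
Given $h_k$, it is centered normal with variance
$\tau_k^2=\delta(s_k)^\top\Sigma^{-1}\delta(s_k)
\le\tau^2:=\eta^2/\lambda_{\min}(\Sigma)$.
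Take i.i.d.\ standard normals $Z_k$, independent of the trajectory, and set
$Y_k:=\xi_k+(\tau^2-\tau_k^2)^{1/2}Z_k$. Given $h_k$ and $Z_0,\dots,Z_{k-1}$, the
law of $Y_k$ is always $\mathcal N(0,\tau^2)$, so the $Y_k$ are i.i.d. Their sum
has conditional mean $M_u$ given the trajectory. By Jensen's inequality,
\[
\E_u|M_u|\le\E|Y_0+\dots+Y_t|=\tau\sqrt{2(t+1)/\pi}=2c_*\eta\sqrt{t+1}.
\]

\textbf{Summation.}
In both cases \eqref{eq:interp} becomes
\begin{equation}\label{eq:step}
|\E_1r_t-\E_0r_t|\le2R_{\max}c_*\tilde L_\theta\,\rho\,\sqrt{t+1}.
\end{equation}
Multiply by $\gamma^t$, sum over $t$, and take the supremum over $s_0$ and $\nu$.
\qed

\subsection{Proof of Corollary~\ref{cor:orig}}\label{app:cor}

If $\kappa H_\gamma\le A_\gamma$, then $\alpha_*c_*\rho\le\alpha c\varepsilon$.
Thus Theorem~\ref{thm:main} and $\tilde L_{\theta'}\le\tilde L_\theta$ give
\eqref{eq:P}. Condition~(i) suffices because $H_\gamma\le(1-\gamma)^{-3/2}$ and
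$A_\gamma=(1-\gamma+\gamma^2)/(1-\gamma)^2$.

For (ii), let $\kappa\in\{1,\sqrt2\}$ and expand
\[
D_\kappa(\gamma):=A_\gamma-\kappa H_\gamma
=(1-\kappa)+\sum_{t\ge1}\big(t-\kappa\sqrt{t+1}\big)\gamma^t .
\]
The coefficients are nonpositive in degrees $0$ and $1$ and positive from degree
$3$ on, so $D_\kappa(\gamma)/\gamma^2$ is increasing. The partial sum through
degree $13$ exceeds $0.0004$ at $(\kappa,\gamma)=(1,0.37)$ and exceeds $0.03$ at
$(\sqrt2,2/3)$. Hence $D_\kappa$ is positive at these discounts and at all larger
ones. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Start at $s_0=0$ and take $\nu(s)=s-\rho w$, which is admissible for either $p$.
With $X_t:=a_0+\dots+a_t$ we have $s_{t+1}=X_tv$ and $r_t=\sgn X_t$. The observed
value $x$ of $\langle w,\cdot\rangle$ is always $0$ without attack and always
$-\rho$ under attack. The actions are therefore i.i.d., with density proportional
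to $e^{xa}$ relative to their clean law. That law is $\mathcal N(0,1)$ or uniform
on $\{\pm1\}$. Writing $\E$ for the clean expectation, the expected reward at time
$t$ is
\[
f_t(x)=\frac{\E[e^{xX_t}\sgn X_t]}{\E[e^{xX_t}]},
\qquad\text{so}\qquad f_t(0)=0,\quad f_t'(0)=\E|X_t|.
\]
Now $\Gap(\theta)\ge-\sum_t\gamma^tf_t(-\rho)$. Dominated convergence, justified
by \eqref{eq:step}, gives
\[
\liminf_{\varepsilon\downarrow0}\Gap(\theta)/\rho\ge\sum_{t\ge0}\gamma^t\,\E|X_t|.
\]

\textbf{Gaussian policy.} Here $\E|X_t|=\sqrt{2(t+1)/\pi}$ and
$2R_{\max}c_*\tilde L_\theta=\sqrt{2/\pi}$, which gives the bound $H_\gamma$.

\textbf{Categorical policy.} Here $2R_{\max}c_*\tilde L_\theta=1$. One step of a
simple random walk raises its expected absolute value by $1$ from the origin and
by $0$ from anywhere else. Hence $\E|X_t|=\sum_{0\le2m\le t}\binom{2m}{m}4^{-m}$,
and
\[
\sum_{t\ge0}\gamma^t\,\E|X_t|
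=\frac1{1-\gamma}\sum_{m\ge0}\binom{2m}{m}\Big(\frac{\gamma^2}{4}\Big)^m=G_\gamma .
\]

\textbf{Ranges of failure.} The failure criteria follow from
$\alpha c\tilde L_\theta\varepsilon
=(A_\gamma/\kappa)\cdot2R_{\max}c_*\tilde L_\theta\rho$.
For $p=\infty$ they hold for large $n$, since $\kappa\ge\sqrt n$.

Let $p=2$. The partial sum of $D_1(0.36)$ through degree $13$ is below $-0.009$,
and the remainder is at most $\sum_{t\ge14}t(0.36)^t<10^{-4}$. By the monotonicity
in Appendix~\ref{app:cor}, $H_\gamma>A_\gamma$ for all $\gamma\le0.36$. Finally,
$\sqrt2\,G_\gamma>A_\gamma$ is equivalent to
\[
\sqrt{2(1-\gamma)/(1+\gamma)}>1-\gamma+\gamma^2 .
\]
On the intervals $(0,\tfrac13]$, $[\tfrac13,\tfrac12]$ and $[\tfrac12,0.55]$, the
left side is at least $1$, $0.81$ and $0.76$ respectively, and the right side is
strictly smaller than these numbers. \qed

\end{document}
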